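\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\ER}{E_{\mathrm{RDPG}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{\bf Bayesian Evidence Across the Complexity Gap: When Blockmodels Defeat the True Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when Bayesian evidence recognizes a random dot product graph (RDPG) among stochastic blockmodels (SBMs). A graph with $n$ vertices and degrees of order $\Delta$ is drawn from a rank-$d$ RDPG with a latent density. The RDPG, with a fixed prior on its latent positions, competes against SBMs with up to $n$ blocks whose memberships are summed out. Unless the prior is a rotation of the true density, there are two phase transitions. A rank-$d$ SBM defeats the true model by a factor exponential in $n$ when $\Delta\ll n^{2/d}$, and loses when $\Delta\gg n^{2/d}$. For the usual full-rank SBM the transition is at $(n/\log n)^{1/d}$. For dense graphs, evidence is therefore consistent at every latent density if and only if $d\ge3$. We also find the exact order, logarithms included, of the excess Occam penalty of the best SBM in each family, and the order of the number of communities that the full-rank SBM reports. These bounds show that a hierarchical prior restores consistency for dense graphs of every rank.
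\end{abstract}

\section{Introduction}

Do the vertices of a network fall into communities, or do they vary continuously? The first description is the stochastic blockmodel (SBM), and a standard form of the second is the random dot product graph (RDPG); see \citet{survey}. A Bayesian decides between them by comparing marginal likelihoods, or evidences, and relies on the Occam factor contained in the evidence to penalize needless flexibility \citep{RP}.

\citet{WPP} proposed to make such comparisons throughout the ``complexity gap'' between the Erd\H{o}s--R\'enyi and independent edge models. The gap contains SBMs of every size and rank, as well as RDPGs. They analyzed its two ends and approximated the evidence of rank-1 SBMs with given memberships. They left open the inclusion of RDPGs and of latent memberships, and suggested that an SBM with many blocks might be used to approximate the evidence of an RDPG. The program depends on whether evidence selects the right model once the gap has been filled.

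The theory known to us does not answer this question. Consistency results for likelihood and evidence criteria assume that the graph comes from a blockmodel \citep{WB,GBP,CL}. Recent work studies detection thresholds and resolution limits of the evidence \citep{PR}, or its computation \citep{Met}. \citet{SH} select rank and size from a spectral embedding. For independent data, \citet{CCB} show that the number of components of a misspecified Bayesian mixture diverges. The closest results for graphs concern the approximation of smooth kernels by blocks \citep{WO,GLZ}, where an approximation error is balanced against a parameter count. We shall see that this balance can overstate the cost of a blockmodel by a power of $n$.

This article answers the question for RDPGs of any fixed rank. A latent position can be located to within $\Delta^{-1/2}$, so the graph divides latent space into about $M=\Delta^{d/2}$ distinguishable cells. An SBM with many more than $M$ blocks can learn the latent density, while an RDPG with a fixed prior pays a constant per vertex for not knowing it. The SBM wins when its parameters cost much less than $n$ in total. We prove that it loses when they cost much more, even though it may use as many blocks as there are vertices.

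Section 2 defines the models and evaluates the RDPG. Section 3 locates the two transitions, determines the cost and size of the selected SBM, and gives a prior that repairs the criterion. Section 4 specializes to the rank-1 prior of \citet{WPP}, and Section 5 lists what remains open. All proofs are in the Appendix.

\section{Evidence and Regret}

\subsection{Candidate Models and Their Priors}

Graphs are undirected and loopless, with $n$ vertices and adjacency matrix $A$. Let $\cX\subset\mathbb R^d$ be a convex body on which all inner products lie in $[0,1]$. Let $\rho=\rho_n\in(0,1]$ be a known sparsity factor, and put
\[
\Delta=n\rho,\qquad M=\Delta^{d/2}.
\]
We assume throughout that $\Delta\to\infty$. For a distribution $G$ on $\cX$, let $P_G$ be the law of the graph in which $x_1,\dots,x_n$ are i.i.d.\ from $G$ and, given these positions, edges appear independently with probabilities $\rho\ip{x_i}{x_j}$.

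Fix a prior density $g$ on $\cX$ and a number $\alpha>0$. In a $K$-block model, the proportions $\pi$ are $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, the memberships $z_1,\dots,z_n$ are i.i.d.\ from $\pi$, and the edge probabilities are $B_{z_iz_j}$, with $B$ independent of $(\pi,z)$. The candidates are as follows, for $1\le K\le n$.
\begin{enumerate}
\item The \emph{RDPG}: the positions are i.i.d.\ from $g$. Its evidence is $\ER=P_g$.
\item The \emph{low-rank SBM}: $B_{ab}=\rho\ip{v_a}{v_b}$, where $v_1,\dots,v_K$ are i.i.d.\ from $g$. Its evidence is $E^{\lr}_K$.
\item The \emph{full-rank SBM} \citep{NS}: the entries $B_{ab}$, $a\le b$, are i.i.d.\ uniform on $[0,1]$. Its evidence is $E^{\fr}_K$.
\end{enumerate}
In each case all parameters and memberships are integrated out, so an evidence is a probability mass function on graphs. The Erd\H{o}s--R\'enyi model is $E_1^{\fr}$.

The data are drawn from $P_f$, where $f$ is a density. We assume that $f$ is Lipschitz on a convex body $\cK\subset\cX$ and zero outside it, that $g$ is bounded away from zero on $\cK$, and that inner products on $\cK$ lie in $(0,1)$. Write $f_L$ for the density of $Lx$ when $x\sim f$. Positions are identifiable only up to orthogonal maps $O$, which we call rotations, so the error of the prior is measured by
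\[
D=\min_{O}\KL(f_O\,\|\,g)<\infty .
\]
We have $D>0$ unless $g$ is a rotation of $f$.

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one, and $U_n\asymp u_n$ means that $cu_n\le U_n\le Cu_n$ w.h.p.

\subsection{The Regret of the Random Dot Product Graph}

Define the \emph{regret} of a model with evidence $E$ by
\[
R(E)=\log P_f(A)-\log E(A).
\]
This is the Occam penalty that the model pays in excess of that of an oracle who knows $f$. The evidence criterion selects the model of least regret.

For any set $\mathcal S$ of graphs, $P_f(A\in\mathcal S,\ E(A)>tP_f(A))\le E(\mathcal S)/t$. Hence, for any family of at most $2n$ sub-probability mass functions $E$,
\begin{equation}\label{eq:markov}
P_f(\mathcal S)\to1\ \text{ and }\ \max_E E(\mathcal S)\le e^{-u}
\quad\Longrightarrow\quad \min_E R(E)\ge u-2\log n\ \text{ w.h.p.}
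\end{equation}
This use of tests goes back to \citet{Sch}. In particular, w.h.p.\ no SBM has regret below $-2\log n$.

\begin{theorem}\label{thm:rdpg}
$R(\ER)/n\to D$ in probability.
\end{theorem}

The proof is in Appendix A.1. The effect of the prior does not wash out, because each new vertex brings a new parameter.

\section{Evidence for Blockmodels of a Random Dot Product Graph}

\subsection{Two Phase Transitions}

Let
\[
\mathcal B^{\lr}=\frac1n\log\frac{\max_KE^{\lr}_K(A)}{\ER(A)},\qquad
\mathcal B^{\fr}=\frac1n\log\frac{\max_KE^{\fr}_K(A)}{\ER(A)},
\]
and put $\kappa_\alpha=(1+\alpha)\log(1+1/\alpha)$. A positive value of either quantity means that the true model is rejected.

\begin{theorem}\label{thm:phase}
For every $\eta>0$ there are constants $c,C$ such that, w.h.p.,
\begin{align*}
\text{(i)}\quad&|\mathcal B^{\lr}-D|\le\eta &&\text{if } M\le cn,\\
\text{(ii)}\quad&|\mathcal B^{\lr}+\kappa_\alpha|\le\eta &&\text{if } M\ge Cn,\\
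\text{(iii)}\quad&|\mathcal B^{\fr}-D|\le\eta &&\text{if } M^2\log n\le cn,\\
\text{(iv)}\quad&\mathcal B^{\fr}\le-1/\eta &&\text{if } M^2\log n\ge Cn.
\end{align*}
\end{theorem}

When $D>0$, the critical degrees are thus of order $n^{2/d}$ and $(n/\log n)^{1/d}$. In a graph of polylogarithmic degree, the usual Bayesian SBM defeats the true model in every rank. For dense graphs the rank decides.

\begin{corollary}\label{cor:dense}
Let $\rho=1$, and maximize the evidence over all $2n+1$ candidates. If $d\ge3$, the RDPG is selected w.h.p.\ for every $f$. If $d=1$, an SBM is selected w.h.p.\ for every $f$ with $D>0$. If $d=2$, an SBM is selected w.h.p.\ for every $f$ whose support has diameter below a constant depending on $\cK$, $g$ and $\alpha$.
\end{corollary}

Both results are proved in Appendix A.2.

\begin{remark}
If $M/n\to\infty$, then every prior on SBMs with at most $(1-\varepsilon)n$ blocks loses to the RDPG, whatever its rank, by Lemma \ref{lem:coarse}(b). The independent edge model of \citet{WPP} has evidence $2^{-\binom n2}$. This is the full-rank evidence given that all blocks are singletons, so by Lemma \ref{lem:many} it loses to the RDPG in every regime.
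\end{remark}

\subsection{The Occam Penalty of the Best Blockmodel}

Write $R^{\lr}=\min_KR(E_K^{\lr})$ and $R^{\fr}=\min_KR(E_K^{\fr})$. Rounding the latent positions to $K$ points gives, in the manner of \citet{BC},
\begin{equation}\label{eq:resolv}
R(E_K^{\lr})\le C\big(n\Delta K^{-2/d}+K\log n\big),\qquad
R(E_K^{\fr})\le C\big(n\Delta K^{-2/d}+K^2\log n\big).
\end{equation}
The next result shows that below the transitions these bounds, even at the best $K$, are too large by a power of $n$.

\begin{theorem}\label{thm:regret}
Let $\Delta=n^\gamma$ with $0<\gamma\le1$. Then
\[
R^{\fr}\asymp
\begin{cases}
\Delta^{d}(\log n)^{d+1},&\gamma d<1,\\
(n\Delta)^{d/(d+1)}(\log n)^{1/(d+1)},&\gamma d\ge1.
\end{cases}
\]
If $D>0$, then also
\[
R^{\lr}\asymp
\begin{cases}
\Delta^{d/2}(\log n)^{1+d/2},&\gamma d<2,\\
n,&\gamma d\ge2.
\end{cases}
\]
\end{theorem}

The proof is in Appendix A.3. The logarithms have a simple explanation. Noise damps the frequency $\omega$ of the latent distribution by a factor $e^{-c|\omega|^2/\Delta}$, so $n$ vertices together reveal frequencies up to $\sqrt{\Delta\log n}$. There are about $(\Delta\log n)^{d/2}$ of these. A blockmodel needs that many blocks to reproduce them, and it pays $\log n$ for each parameter it must then tune. The main step in the lower bound is a single deconvolution test (Lemma \ref{lem:deconv}) whose error probability is nearly exponentially small, uniformly over blockmodels of arbitrary rank.

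\subsection{The Number of Communities Reported}

For a membership vector $z$, let $N(z)$ be the least number of blocks that together contain three quarters of the vertices. This count is insensitive to a few tiny blocks. Within either family, let $\hat K$ maximize the evidence and draw $z$ from the posterior of the $\hat K$-block model.

\begin{theorem}\label{thm:size}
Let $\Delta=n^\gamma$ with $0<\gamma\le1$. In the full-rank family,
\[
N(z)\asymp K_*:=\min\Big\{(\Delta\log n)^{d/2},\ (n\Delta/\log n)^{d/(2d+2)}\Big\}.
\]
In the low-rank family with $D>0$, we have $N(z)\asymp n$ if $\gamma d\ge2$. If $\gamma d<2$, then w.h.p.
\[
c(\Delta\log n)^{d/2}\le N(z)\le\hat K\le C(\Delta\log n)^{d/2}\log n .
\]
\end{theorem}

The proof is in Appendix A.4. The generating model has no communities. The number reported is governed by the size, degree and rank of the graph.

\subsection{Restoring Consistency}

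A parametric hyperprior does not remove the inconsistency. Suppose that $g$ is drawn from a weakly closed family containing no rotation of $f$. Lemma \ref{lem:coarse}(c) and Hoeffding's inequality then still give the RDPG a regret of at least $cn$.

Theorem \ref{thm:regret} says how good a prior must be, and a histogram meets this standard. Let $J=\lceil(n/\log n)^{1/(d+1)}\rceil$ and cut $\cX$ into cells by a grid of mesh $1/J$. Give the cells of positive volume $\mathrm{Dirichlet}(1,\dots,1)$ weights. Draw the positions independently by choosing a cell with these weights and then a uniform point in it. Denote the evidence of the resulting RDPG by $E_H$.

\begin{theorem}\label{thm:repair}
Let $\Delta=n^\gamma$ with $2/(d+1)\le\gamma\le1$, and replace $\ER$ by $E_H$ among the candidates.
\begin{enumerate}
\item[(i)] If $A\sim P_f$ and $D>0$, the RDPG is selected w.h.p.
\item[(ii)] If instead $A$ is drawn from an SBM with i.i.d.\ memberships, fixed proportions and matrix $\rho B_0$, where $B_0\in[0,1]^{K_0\times K_0}$ is fixed, an SBM is selected w.h.p.
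\end{enumerate}
\end{theorem}

The proof is in Appendix A.5. The theorem covers dense graphs of every rank.

\section{Model Selection in Rank One}

Take $d=1$, $\rho=1$, $\cX=[0,1]$, and the $\mathrm{Beta}(2,1)$ prior $g(x)=2x$ used by \citet{WPP}. Every $f$ satisfying our assumptions then has $D>0$. For example, if $f$ is uniform on $[1/4,3/4]$, then $D=1+\log4-\frac32\log3\approx0.738$. Evidence rejects the true model by a factor $e^{Dn+o(n)}$ and selects a rank-1 SBM with between $c\sqrt{n\log n}$ and $C\sqrt n(\log n)^{3/2}$ blocks.

Nor does the evidence of an SBM with many blocks approximate that of the RDPG, once memberships are summed out. By \eqref{eq:markov}, Theorem \ref{thm:rdpg} and Lemmas \ref{lem:approx}(a) and \ref{lem:coarse}(a),
\[
\frac1n\log\frac{E_K^{\lr}(A)}{\ER(A)}\ \overset{p}{\longrightarrow}\
\begin{cases}-\infty,&K\ll\sqrt n,\\ D,&\sqrt n\ll K\ll n.\end{cases}
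\]
The histogram prior has regret $O_p(\sqrt{n\log n})$, against order $\sqrt n(\log n)^{3/2}$ for the best SBM. In this case our proof of consistency therefore depends on the logarithmic factor in Theorem \ref{thm:regret}.

\section{Discussion}

Filling the complexity gap with fixed priors gives a criterion that recognizes every RDPG only when the graph can resolve individual latent positions. Below that point a large Bayes factor in favor of a blockmodel is not by itself a sign of communities. It can arise entirely from the blockmodel's ability to learn the latent density, and the remedy is to give the RDPG the same ability.

Several questions remain. Theorem \ref{thm:phase} locates each transition up to a constant factor, so it does not decide every $f$ in the dense rank-2 case. The bounds on the size of the low-rank SBM differ by a factor $\log n$. Our lower bound for $R^{\lr}$ excludes the case $D=0$. We have also treated the rank and the sparsity factor as known, and have considered only the dot product kernel.

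\appendix
\section{Proofs of Theorems}

The lemmas are stated and proved in A.6--A.8 and do not use the theorems. They supply two sets of graphs, $\cG$ and $\cH$, whose $P_f$-probabilities tend to one. We write $\mathcal N_\eta$ for the set of distributions on $\cX$ within Wasserstein-1 distance $\eta$ of some $f_O$. Under the membership prior, the block sizes $(n_1,\dots,n_K)$ have probability
\begin{equation}\label{eq:DM}
\prod_{a=1}^K\binom{n_a+\alpha-1}{n_a}\Big/\binom{n+K\alpha-1}{n}.
\end{equation}

\subsection{Proof of Theorem 2.1}

Let $O$ attain the minimum in the definition of $D$, and put $W=\prod_ig(Ox_i)/f(x_i)$. The likelihood is invariant under $O$, so $\ER(A)\ge P_f(A)\,\Ex[W\mid A]$. By Markov's inequality, $W\le n\Ex[W\mid A]$ with probability at least $1-1/n$. Since $n^{-1}\log W\to-D$, we get $R(\ER)\le nD+o_p(n)$.

Conversely, Lemma \ref{lem:coarse}(c) and Sanov's theorem give
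\[
\ER(\cG)\le\exp\Big\{-n\inf_{G\in\mathcal N_\eta}\KL(G\|g)+o(n)\Big\}+e^{-c_\eta n\Delta}.
\]
By compactness and lower semicontinuity, the infimum tends to $D$ as $\eta\to0$. Now apply \eqref{eq:markov}. \qed

\subsection{Proof of Theorem 3.1 and Corollary 3.2}

\emph{Parts (i) and (iii).} By Theorem \ref{thm:rdpg} and \eqref{eq:markov}, it suffices to find one SBM with regret at most $\eta n/2$. Apply Lemma \ref{lem:approx}(a) with $r=1$. Take $K=\lceil\varepsilon n\rceil$ for (i) and $K=\lceil(\varepsilon n/\log n)^{1/2}\rceil$ for (iii). The two regrets are at most
\[
Cn\Big\{\Big(\frac{M}{\varepsilon n}\Big)^{2/d}+\varepsilon\log\frac e\varepsilon\Big\}
\quad\text{and}\quad
Cn\Big\{\Big(\frac{M^2\log n}{\varepsilon n}\Big)^{1/d}+\varepsilon\Big\}.
\]
Choose $\varepsilon$ small and then $c$ small.

\emph{Part (iv).} Let $\ell=\lceil(\lambda n/\log n)^{1/2}\rceil$ with $\lambda$ a large constant. If $N(z)\ge\ell$, Lemma \ref{lem:many} gives $\Pr(\cG\mid z)\le e^{-c\lambda n}$. If $N(z)<\ell$, Lemma \ref{lem:coarse}(a) gives the same bound once $M^2\log n/n$ is large enough. So $E_K^{\fr}(\cG)\le e^{-c\lambda n}$ for all $K$. Apply \eqref{eq:markov} and Theorem \ref{thm:rdpg}.

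\emph{Part (ii).} When $K=n$, \eqref{eq:DM} and Stirling's formula show that all blocks are singletons with probability $e^{-\kappa_\alpha n+o(n)}$. Given this event, the low-rank SBM is the RDPG. Hence, for every $\Delta$,
\begin{equation}\label{eq:single}
E_n^{\lr}\ge e^{-\kappa_\alpha n+o(n)}\ER .
\end{equation}

For the upper bound fix $\varepsilon>0$, and let $o_\varepsilon(1)$ denote quantities that vanish as $n\to\infty$ and then $\varepsilon\to0$. By Lemma \ref{lem:coarse}(b), memberships with at most $(1-\varepsilon)n$ occupied blocks contribute at most $e^{-n(D+\kappa_\alpha)}$ to $E_K^{\lr}(\cG)$ once $M/n$ is large enough.

The other memberships require $(1-\varepsilon)n<K\le n$. They have $e^{o_\varepsilon(1)n}$ possible size vectors, each with at least $(1-2\varepsilon)n$ entries equal to one. For each of these the numerator in \eqref{eq:DM} is at most $\alpha^ne^{o_\varepsilon(1)n}$. The logarithm of the denominator is $n\{(1+\alpha)\log(1+\alpha)-\alpha\log\alpha+o_\varepsilon(1)\}$. So these memberships have total prior probability at most $e^{-n(\kappa_\alpha-o_\varepsilon(1))}$.

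Fix one such $z$. By Lemma \ref{lem:coarse}(c), up to probability $e^{-c_\varepsilon n\Delta}$ the event $\cG$ forces the empirical measure of the points $v_{z_i}$ into $\mathcal N_\varepsilon$. The empirical measure of the positions of the occupied blocks is then in $\mathcal N_{3\varepsilon}$. These positions are i.i.d.\ from $g$, so Sanov's theorem gives $\Pr(\cG\mid z)\le e^{-n(D-o_\varepsilon(1))}$. Thus $E_K^{\lr}(\cG)\le e^{-n(D+\kappa_\alpha-o_\varepsilon(1))}$ uniformly in $K$, and (ii) follows from \eqref{eq:markov} and Theorem \ref{thm:rdpg}.

\emph{The corollary.} Here $M=n^{d/2}$, which settles $d=1$ and $d\ge3$. Let $d=2$ and let $f$ be supported in a ball of radius $r$. Lemma \ref{lem:approx}(a) with $K=\lceil rn\rceil$ gives $R^{\lr}\le Cnr\log(e/r)$ w.h.p. Meanwhile $D$ is at least minus the logarithm of the largest $g$-mass of a ball of radius $r$, and this tends to infinity as $r\to0$. \qed

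\subsection{Proof of Theorem 3.3}

The claimed order of $R^{\fr}$ is $K_*^2\log n$ in both cases. The upper bounds follow from Lemma \ref{lem:approx}(b) below the transitions. Above them, use Lemma \ref{lem:approx}(a) with $K=\lceil K_*\rceil$ for $R^{\fr}$, and \eqref{eq:single} with Theorem \ref{thm:rdpg} for $R^{\lr}$. For the lower bounds we apply \eqref{eq:markov} to $\cG$ or $\cG\cap\cH$.

\emph{Full rank, $\gamma d\ge1$.} Here $K_*=o(M)$ and $K_*\le n^{d/(d+1)}$. If $N(z)\ge K_*$, Lemma \ref{lem:many} gives $\Pr(\cG\mid z)\le\exp(-cK_*^2\log n)$. If $N(z)<K_*$, Lemma \ref{lem:coarse}(a) gives the same bound, because $n(M/K_*)^{2/d}=K_*^2\log n$.

\emph{Full rank, $\gamma d<1$.} Use Lemmas \ref{lem:deconv} and \ref{lem:fine} with $\theta\in(\gamma d,1)$. Then $T^d$ is a constant multiple of $K_*$, and $K_*^2\log n=o(n^\theta)$. Suppose that $z$ has $k>n^\theta$ occupied blocks, and choose one vertex from each. Under the prior these vertices induce an Erd\H{o}s--R\'enyi graph with parameter $1/2$. On $\cH$ its degrees are at most $2\Delta=o(k)$, so $\Pr(\cH\mid z)\le e^{-ck^2}$. Together with Lemma \ref{lem:fine}(a), this shows that
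\begin{equation}\label{eq:fewfine}
\Pr(\cH\mid z)\le\exp(-n^\theta)\quad\text{whenever }N(z)<c_0T^d .
\end{equation}
If $N(z)\ge c_0T^d$, Lemma \ref{lem:many} gives $\Pr(\cG\mid z)\le\exp(-cK_*^2\log n)$.

\emph{Low rank.} If $\gamma d\ge2$, then $M\ge n$. Lemma \ref{lem:coarse}(a) for $K\le cn$ and Lemma \ref{lem:coarse}(d) for $K>cn$ give $E_K^{\lr}(\cG)\le e^{-cn}$. If $\gamma d<2$, take $\theta\in(\gamma d/2,1)$. Lemma \ref{lem:fine}(b) for $K\le T^d\log n$ and Lemma \ref{lem:coarse}(d) for larger $K$ give $E_K^{\lr}(\cG\cap\cH)\le\exp(-cT^d\log n)$. \qed

\subsection{Proof of Theorem 3.4}

Fix a family, let $r_n$ be the order of its regret in Theorem \ref{thm:regret}, and choose $C'$ so that the regret is at most $C'r_n$ w.h.p. For a set $\mathcal Z$ of pairs $(K,z)$, let $E_K^{\mathcal Z}$ be the part of $E_K$ contributed by $\mathcal Z$. Suppose that every $E_K^{\mathcal Z}$ gives mass at most $e^{-2C'r_n}$ to $\cG$, or to $\cG\cap\cH$ where $\cH$ is defined. Then \eqref{eq:markov} shows that the posterior probability $E_{\hat K}^{\mathcal Z}(A)/E_{\hat K}(A)$ tends to zero in probability.

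We check this condition with $\lambda$ a large constant. In the full-rank family it holds for $\{N(z)\ge\lambda K_*\}$ by Lemma \ref{lem:many}. It holds for $\{N(z)\le K_*/\lambda\}$ by Lemma \ref{lem:coarse}(a) if $\gamma d\ge1$, and by \eqref{eq:fewfine} if $\gamma d<1$. In the low-rank family with $\gamma d\ge2$, it holds for $\{N(z)\le n/\lambda\}$ by Lemma \ref{lem:coarse}(a). With $\gamma d<2$, it holds for $\{K\ge\lambda r_n\}$ by Lemma \ref{lem:coarse}(d), and for $\{K<\lambda r_n,\ N(z)<c_0T^d\}$ by Lemma \ref{lem:fine}(a). \qed

\subsection{Proof of Theorem 3.5}

(i) Let $f_J$ be obtained by averaging $f$ over each cell. On a cell $Q$ where $f$ has mean $\bar f$ and supremum $f^*$,
\[
\int_Qf\log(f/\bar f)\le|Q|\,\bar f\log(f^*/\bar f)\le|Q|(f^*-\bar f).
\]
The cells meeting the boundary of $\cK$ have total volume $O(1/J)$, and $f^*-\bar f=O(1/J)$ on the others. Hence $\KL(P_f\|P_{f_J})\le n\KL(f\|f_J)\le Cn/J$. By \eqref{eq:dom} below, $E_H\ge e^{-CJ^d\log n}P_{f_J}$. Since $\Ex_P(\log P/P')_+\le\KL(P\|P')+1$ for any two laws,
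\[
R(E_H)=O_p\big(n^{d/(d+1)}(\log n)^{1/(d+1)}\big).
\]
For $\gamma\ge2/(d+1)$, this is of smaller order than both regrets in Theorem \ref{thm:regret}.

(ii) Let $Q_0$ be the true law. Let $\mathcal S$ be the event that $\sum_{i,j}A_{ij}\le2n\Delta$ and $\cut{A-P}\le C_0n\sqrt\Delta$ for some matrix $P$ with at most $K_0$ distinct rows. By Lemma \ref{lem:cut}, $Q_0(\mathcal S)\to1$.

Fix a small $\eta>0$. Under the histogram prior, outside probability $Ce^{-cJ^d}$, the empirical measure of the positions is within Wasserstein distance $\eta$ of the uniform law on $\cX$. This follows as in the proof of Lemma \ref{lem:coarse}(d). By Lemma \ref{lem:cut}, outside a further probability $e^{-cn\Delta}$, the event $\mathcal S$ implies $\cut{\rho XX^\top-P}\le2\eta n\Delta$. The argument for \eqref{eq:centres} then places the positions within average distance $C\eta$ of $K_0$ points, which is impossible for small $\eta$. So $E_H(\mathcal S)\le Ce^{-cJ^d}$, and $E_H(A)\le e^{-cJ^d}Q_0(A)$ w.h.p.\ by \eqref{eq:markov} with $Q_0$ in place of $P_f$. The last paragraph of the proof of Lemma \ref{lem:approx} gives $E^{\fr}_{K_0}(A)\ge n^{-C}Q_0(A)$ w.h.p., which is larger. \qed

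\subsection{A Lemma on Approximation by Blocks}

\begin{lemma}\label{lem:approx}
(a) Suppose that $f$ is supported in a ball of radius $r\le1$. For each $K\le n$, with probability at least $1-2/n$,
\[
R(E_K^{\lr})\le C\Big\{\frac{n\Delta r^2}{K^{2/d}}+K\log\frac{en}{rK}\Big\},\qquad
R(E_K^{\fr})\le C\Big\{\frac{n\Delta}{K^{2/d}}+K^2\log n\Big\},
\]
where $C$ depends only on $\cK$, $g$ and $\alpha$.

(b) Let $\Delta=n^\gamma$ with $\gamma d<2$. For some $K\le C(\Delta\log n)^{d/2}$, w.h.p.\ $R(E_K^{\lr})\le CK\log n$ and $R(E_K^{\fr})\le CK^2\log n$.
\end{lemma}

\begin{proof}
Each factor in the numerator of \eqref{eq:DM} is at least $c/(n_a+1)$, and the denominator is at most $(en/K)^{CK}$. So every size vector has probability at least $(en/K)^{-CK}$. Membership vectors with the same sizes are equally likely, both under the prior and under any fixed $\pi$. Therefore
\begin{equation}\label{eq:dom}
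\Pr(z)\ge(en/K)^{-CK}\prod_i\pi_{z_i}\quad\text{for all $z$ and $\pi$}.
\end{equation}

(a) Let $u_1,\dots,u_k$ be a maximal $\delta$-separated subset of the support of $f$, where $\delta=4rK^{-1/d}$. Comparing volumes gives $k\le K$. The open balls of radius $\delta/2$ about these points are disjoint. By convexity, each meets $\cK$ in a set of $g$-mass at least $cr^d/K$. With prior probability at least $k!(cr^d/K)^k\ge(c'r^d)^K$, each of these sets contains one of the $v_a$.

On this event, round $x\sim f$ to a point $v_a\in\cK$ within distance $2\delta$, and let $G$ be the law of the result. Rounding changes the law of each edge by at most $C\rho\delta^2$ in $\chi^2$-divergence. By joint convexity of $(p,q)\mapsto p^2/q$,
\[
\sum_AP_f(A)^2/P_G(A)\le\exp(Cn\Delta\delta^2).
\]
The same bound holds for the average $Q$ of $P_G$ over the event. Markov's inequality gives $P_f(A)\le ne^{Cn\Delta\delta^2}Q(A)$ with probability at least $1-1/n$. By \eqref{eq:dom}, $E_K^{\lr}\ge(c'r^d)^K(en/K)^{-CK}Q$, and the first bound follows. For the second, take $r=1$ and require instead that $|B_{ab}-\rho\ip{u_a}{u_b}|\le n^{-2}$ for $a,b\le k$. This has prior probability at least $n^{-CK^2}$.

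(b) We use local moment matching, as developed for Gaussian mixtures by \citet{GV}, \citet{Zh} and \citet{MWY}. Cut $\cK$ into $O((\Delta/\log n)^{d/2})$ cells of diameter at most $(\log n/\Delta)^{1/2}$. By Carath\'eodory's theorem, the restriction of $f$ to each cell can be replaced by a positive measure on at most $(\lambda\log n+1)^d$ points of the closed cell, with the same moments up to degree $\lambda\log n$. The sum $G$ of these measures has $K\le C(\Delta\log n)^{d/2}$ atoms.

Fix the positions of all vertices but one in $\cK$. Let $q_x$ be the law of the edges at the remaining vertex when it has position $x$. For $x$ and $x_0$ in one cell,
\[
q_x/q_{x_0}=\prod_j\big(1+\ip{\xi_j}{x-x_0}\big),
\]
where $\xi_j$ is the score of the $j$th edge at $x_0$. Under $q_{x_0}$ the $\xi_j$ are independent and centered, and $\sum_j\Ex\ip{\xi_j}{x-x_0}^2\le C\log n$. The part of the product of degree $k$ in $x-x_0$ therefore has squared $L^2(q_{x_0})$ norm at most $(C\log n)^k/k!$. For a large constant $\lambda$, the norms with $k>\lambda\log n$ sum to at most $n^{-3}$. Thus $\int q_xf(x)\,dx$ and $\int q_x\,dG(x)$ are within $n^{-3}$ in total variation. Replacing $f$ by $G$ one vertex at a time shows that $P_G$ is within $n^{-2}$ of $P_f$.

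Moving each atom of $G$, or each entry of its block matrix, by at most $n^{-4}$ changes the law of the graph by $o(1)$ in total variation. These neighborhoods have prior probabilities at least $n^{-CK}$ and $n^{-CK^2}$. By \eqref{eq:dom}, $E_K^{\lr}\ge n^{-CK}Q$ and $E_K^{\fr}\ge n^{-CK^2}Q'$, where the laws $Q$ and $Q'$ are within $o(1)$ of $P_f$. Both $Q(A)$ and $Q'(A)$ exceed $P_f(A)/2$ w.h.p.
\end{proof}

\subsection{Lemmas on the Coarse Test}

For a matrix $H$, let $\cut H=\max|u^\top Hv|$ over vectors $u,v$ with entries in $[-1,1]$. The following bound is standard; compare \citet{GuV}.

\begin{lemma}\label{lem:cut}
There are constants $C_0,c$ such that, if $A$ has independent edges with probabilities given by $P\in[0,1]^{n\times n}$ and $C_0\le t\le\sqrt\Delta$, then
\[
\Pr\Big(\sum_{i,j}A_{ij}\le2n\Delta,\ \cut{A-P}>tn\sqrt\Delta\Big)\le e^{-ct^2n}.
\]
\end{lemma}

\begin{proof}
If $\sum_{i\ne j}P_{ij}>3n\Delta$, Chernoff's bound gives $e^{-cn\Delta}$. Otherwise apply Bernstein's inequality to each of the $4^n$ pairs of sign vectors. The variance is $O(n\Delta)$, and the diagonal of $P$ contributes at most $n$.
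\end{proof}

If the rows of $X,Y\in\mathbb R^{n\times d}$ lie in the unit ball and $H=XX^\top-YY^\top$, then
\begin{equation}\label{eq:procrustes}
\min_O\sum_i|y_i-Ox_i|^2\le\|H\|_*\le\sqrt{2d}\,\|H\|_F\le2d\,\cut H^{1/2},
\end{equation}
where $\|\cdot\|_*$ is the trace norm. Indeed, the left side equals $\|X\|_F^2+\|Y\|_F^2-2\|X^\top Y\|_*$. This is at most $\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F^2$, which is at most $\|H\|_*$ by the inequality of \citet{PS}. The last step uses $\|H\|_F^2=\mathrm{tr}(X^\top HX)-\mathrm{tr}(Y^\top HY)\le2d\cut H$.

Let $\cG$ be the set of graphs with $\sum_{i,j}A_{ij}\le2n\Delta$ for which there is a matrix $Y$, with rows $y_i\in\cK$, such that:
\begin{enumerate}
\item[(G1)] $\cut{A-\rho YY^\top}\le C_0n\sqrt\Delta$;
\item[(G2)] the empirical measure of the $y_i$ is within Wasserstein distance $\varepsilon_n$ of $f$;
\item[(G3)] for every $s>0$, at most $C_1n^2s^d+\sqrt n$ ordered pairs $i\ne j$ have $|y_i-y_j|\le s$.
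\end{enumerate}
If $\varepsilon_n\to0$ slowly and $C_1$ is large, the true positions satisfy these conditions w.h.p. For (G3), the count has mean $O(n^2s^d)$ and variance $O(n^2s^d+n^3s^{2d})$. Apply Chebyshev's inequality at the $O(\log n)$ dyadic values $s\le2$ with $n^2s^d\ge n^{1/4}$, and use monotonicity in $s$. Thus $P_f(\cG)\to1$.

\begin{lemma}\label{lem:coarse}
The following hold for large $n$. In (a) and (b), the matrix $B$ is arbitrary.
\begin{enumerate}
\item[(a)] If $N(z)\le k\le c\min(M,n)$, then $\Pr(\cG\mid z,B)\le\exp\{-cn(M/k)^{2/d}\}$.
\item[(b)] If $z$ has at most $(1-\varepsilon)n$ occupied blocks and $M\ge C_\varepsilon n$, then $\Pr(\cG\mid z,B)\le\exp\{-c_\varepsilon n(M/n)^{2/d}\}$.
\item[(c)] If the empirical measure of $x_1,\dots,x_n\in\cX$ is not in $\mathcal N_\eta$, the graph with edge probabilities $\rho\ip{x_i}{x_j}$ lies in $\cG$ with probability at most $e^{-c_\eta n\Delta}$.
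\item[(d)] If $D>0$, then $E_K^{\lr}(\cG)\le Ce^{-cK}$ for all $K\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=(B_{z_iz_j})$. Suppose that $A\in\cG$ and $\cut{A-P}\le tn\sqrt\Delta$, where $t\ge C_0$. By (G2), the matrix $U=\rho^{-1}Y(Y^\top Y)^{-1}$ has entries of size $O(1/\Delta)$. We have $(\rho YY^\top-P)U=Y-PU$, and the $i$th row of $PU$ is a point $u_{z_i}$ depending only on $z_i$. Hence
\begin{equation}\label{eq:centres}
\frac1n\sum_i|y_i-u_{z_i}|\le Ct/\sqrt\Delta .
\end{equation}

(a) By \eqref{eq:centres}, at least $n/2$ vertices of the $k$ largest blocks have $|y_i-u_{z_i}|\le4Ct/\sqrt\Delta$. For $k\le n/8$, they give at least $n^2/(8k)$ ordered pairs at distance at most $8Ct/\sqrt\Delta$. This contradicts (G3) when $t=c'(M/k)^{1/d}$ with $c'$ small. Apply Lemma \ref{lem:cut} with this $t$.

(b) All but $\varepsilon n/2$ vertices have $|y_i-u_{z_i}|\le2Ct/(\varepsilon\sqrt\Delta)$. At least $\varepsilon n/2$ pairs of these vertices share a block. This contradicts (G3) when $t=c_\varepsilon(M/n)^{1/d}$, and Lemma \ref{lem:cut} applies again.

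(c) Suppose that $A\in\cG$ and $\cut{A-\rho XX^\top}\le\eta'n\Delta$. Then $\cut{XX^\top-YY^\top}\le2\eta'n^2$. For $\eta'$ small, \eqref{eq:procrustes} and (G2) put the empirical measure in $\mathcal N_\eta$. Apply Lemma \ref{lem:cut} with $t=\eta'\sqrt\Delta$.

(d) Choose $\eta$ so that $g\notin\mathcal N_\eta$. By compactness there are finitely many bounded functions $\varphi$ such that every member of $\mathcal N_\eta$ differs from $g$ by at least $c$ in the integral of one of them. By Hoeffding's inequality, $n^{-1}\sum_i\varphi(v_{z_i})$ is within $c/3$ of $\sum_a\pi_a\varphi(v_a)$ outside probability $Ce^{-c'n}$. Write $\pi$ as a normalized vector of i.i.d.\ gamma variables. Chernoff's bound then places the latter sum within $c/3$ of $\int\varphi g$ outside probability $Ce^{-c'K}$. Now use (c).
\end{proof}

\begin{lemma}\label{lem:many}
Fix $\theta<1$, and let $\ell\to\infty$ with $\ell\le n^\theta$. Under the full-rank prior, $\Pr(\cG\mid z)\le\exp(-c\ell^2\log n)$ whenever $N(z)\ge\ell$.
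\end{lemma}

\begin{proof}
We may take $\ell$ to be an integer. Let $s=\lfloor n/(\ell\log n)\rfloor$, and let $S$ be the set of vertices in blocks of size less than $s$.

Suppose first that $|S|>n/4$, and put $H=(A_{ij}-\frac12)_{i,j\in S}$. We claim that $\cut H\ge cn^2$ on $\cG$. By (G1), it suffices to prove this with $\rho YY^\top$ in place of $A$. If $\rho\le1/4$, test against the vector of ones. If $\rho>1/4$, then (G3) shows that some coordinate of $(y_i)_{i\in S}$ has empirical variance at least $c$. Test against that coordinate, centered and halved.

Under the prior, the submatrices of $A$ indexed by unordered pairs of blocks are independent. A closed walk through four different blocks contributes zero to $\Ex\,\mathrm{tr}H^4$, so
\[
\Ex\cut H\le n(\Ex\,\mathrm{tr}H^4)^{1/4}\le n(Cn^3s)^{1/4}=o(n^2).
\]
Changing the submatrix for blocks $a,b$ changes $\cut H$ by at most $2n_an_b$, and $\sum(n_an_b)^2\le(ns)^2$ over the blocks in $S$. The bounded differences inequality gives $\Pr(\cG\mid z)\le e^{-c(n/s)^2}$, which suffices.

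Suppose now that $|S|\le n/4$. Then at least $\ell$ blocks have size at least $s$. Choose $s$ vertices from each of $\ell$ such blocks, and let $e_{ab}$ be the edge density between the chosen sets. Under the prior, the $e_{ab}$ with $a<b$ are independent and uniform on $\{0,s^{-2},\dots,1\}$.

On $\cG$, let $\bar y_a$ be the mean of $y_i$ over the $a$th set and put $H'_{ab}=e_{ab}-\rho\ip{\bar y_a}{\bar y_b}$. By (G1), $\cut{H'}\le C_0n^{3/2}/s^2$. Khintchine's inequality, applied to each row, gives $\sum|H'_{ab}|\le\sqrt{2\ell}\,\cut{H'}$. The average of $|H'_{ab}|$ is thus at most $C\sqrt{\ell/n}\log^2n$. So at least half of the pairs $a<b$ have $|H'_{ab}|\le n^{-(1-\theta)/4}$. Round the $\bar y_a$ to a grid of mesh $1/n$, and take a union bound over the rounded values and the set of pairs:
\[
\Pr(\cG\mid z)\le n^{C\ell}\,2^{\ell^2}\big(Cn^{-(1-\theta)/4}\big)^{\ell(\ell-1)/4}\le\exp(-c\ell^2\log n).\qedhere
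\]
\end{proof}

\subsection{Lemmas on the Deconvolution Test}

Fix an even probability density $h(x)=\int\hat h(\xi)e^{\mathrm i\ip\xi x}d\xi$, with $\hat h$ smooth and supported in the unit ball. A normalized square of a real, even, band-limited Schwartz function will do. Put $h_T(x)=T^dh(Tx)$. Let $m=\lfloor n/2\rfloor$. We call the vertices $i\le m$ \emph{probes} and the vertices $j>m$ \emph{anchors}. The assumptions on $f$ give
\begin{equation}\label{eq:BV}
\|f_L*h_T-f_O\|_1\le C(\|L-O\|+1/T),\qquad \|f_O-f_{O'}\|_1\le C\|O-O'\|
\end{equation}
for rotations $O,O'$ and matrices $L$ near $O$.

\begin{lemma}\label{lem:deconv}
Let $\Delta=n^\gamma$ with $\gamma d<2$, and fix $0<\theta<1$. There are constants $\zeta,\tau>0$, uniformly bounded vectors $w_j\in\mathbb R^d$ determined by the subgraph on the anchors, and a set $\cH$ of graphs with maximum degree at most $2\Delta$, such that $P_f(\cH)\to1$ and the following holds for large $n$. Given $(z,B)$ with at most $n^\theta$ occupied blocks, let $\nu$ be the empirical measure of the points $\Delta^{-1}\sum_{j>m}w_jB_{z_iz_j}$, $i\le m$. Then, with $T=\sqrt{\tau\Delta\log n}$,
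\[
\Pr\Big(A\in\cH,\ \min_O\|\nu*h_T-f_O\|_1>8n^{-\zeta}\ \Big|\ z,B\Big)\le\exp(-n^\theta).
\]
\end{lemma}

\begin{proof}
Fix $0<\zeta<\min\{(1-\theta)/2,\ \gamma/40,\ (2-\gamma d)/4\}$. We take $\tau$ sufficiently small in terms of these constants. Put $\delta=\Delta^{-1/20}$.

\emph{Step 1: the test.} Using only the subgraph on the anchors, choose points $y_j\in\cK$ that satisfy (G1) and (G2) for that subgraph. If there are none, put $w_j=0$ and exclude the graph from $\cH$. Otherwise let $w_j=(Y^\top Y/n)^{-1}y_j$, which is bounded by (G2). For vectors $p,p'$ indexed by the anchors, define
\[
\mu(p)=\frac1\Delta\sum_jw_jp_j,\qquad
\Sigma(p,p')=\frac1\Delta\sum_jw_jw_j^\top p_j(1-p'_j),
\]
and put $\Gamma(u)=\Sigma(\rho Yu,\rho Yu)$. Then $\mu(\rho Yu)=u$, and $\Gamma$ is a quadratic polynomial with bounded coefficients. Let $\Omega$ be a fixed ball containing the unit ball and every $\mu(p)$ with $p\ge0$ and $\sum_jp_j\le3\Delta$.

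Let $A_i$ be the vector of edges from probe $i$ to the anchors, and let $Z_i=\mu(A_i)$. For $u\in\Omega$, define a deconvolution kernel in the manner of \citet{SC}:
\[
k_i(u)=T^d\int\hat h(\xi)\exp\Big\{\mathrm iT\ip\xi{Z_i-u}+\frac{\tau\log n}{2}\,\xi^\top\Gamma(u)\xi\Big\}d\xi,
\qquad\bar k=\frac1m\sum_{i\le m}k_i .
\]
The set $\cH$ is defined by three conditions:
\begin{enumerate}
\item[(H1)] all degrees are at most $2\Delta$;
\item[(H2)] $\|\Sigma(A_i,A_{i'})-\Gamma(Z_i)\|\le\delta$ for all probes $i\ne i'$ with $|Z_i-Z_{i'}|\le\delta^2$;
\item[(H3)] $\|\bar k-f_O\|_{L^1(\Omega)}\le n^{-\zeta}$ for some rotation $O$.
\end{enumerate}

\emph{Step 2: fluctuations.} Integration by parts gives, for every integer $q\ge0$,
\begin{equation}\label{eq:decay}
|k_i(u)|\le C(q)\,n^{C_2\tau}T^d\big(1+T|Z_i-u|/\log n\big)^{-q},
\end{equation}
where $C_2$ does not depend on $q$ or $\tau$. With $\Lambda=n^{2C_2\tau}$ and norms taken on $\Omega$, we have $\|k_i\|_1\le\Lambda$ and $\|k_i\|_2^2\le\Lambda^2T^d$. Whenever the $A_i$ are independent, it follows that
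\[
\Ex\|\bar k-\Ex\bar k\|_1\le C\Lambda(T^d/m)^{1/2}=o(n^{-\zeta}).
\]
The bounded differences inequality then gives
\begin{equation}\label{eq:mcd}
\Pr\big(\|\bar k-\Ex\bar k\|_1>\tfrac12n^{-\zeta}\big)\le\exp(-cn^{1-2\zeta}/\Lambda^2)\le\exp(-n^\theta).
\end{equation}

\emph{Step 3: bias.} Call a vector $p$ of edge probabilities \emph{regular} if $\sum_jp_j\le3\Delta$ and $\|\Sigma(p,p)-\Gamma(\mu(p))\|\le2\delta$. Suppose that $A_i$ has independent entries with regular mean $p$. Expanding the Bernoulli characteristic functions gives, for $|\xi|\le1$,
\[
\log\Ex e^{\mathrm iT\ip\xi{Z_i-\mu(p)}}=-\frac{\tau\log n}2\,\xi^\top\Sigma(p,p)\xi+O(T^3/\Delta^2).
\]
For $|u-\mu(p)|\le n^\tau\Delta^{-1/2}$ we have $\Gamma(u)=\Sigma(p,p)+O(\delta)$. Therefore
\[
\Ex k_i(u)=h_T(u-\mu(p))+O(T^d\delta\log n).
\]
For the remaining $u\in\Omega$, both $\Ex k_i(u)$ and $h_T(u-\mu(p))$ are smaller than any power of $n$. This follows from \eqref{eq:decay}, Bernstein's inequality for $Z_i$, and the decay of $h$. Integrating over $u$,
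\begin{equation}\label{eq:bias}
\|\Ex k_i-h_T(\cdot-\mu(p))\|_{L^1(\Omega)}\le\delta n^{2d\tau}=o(n^{-\zeta}).
\end{equation}

\emph{Step 4: the RDPG passes.} Under $P_f$, the true positions of the anchors satisfy (G1) and (G2) w.h.p. Condition on these positions and on the subgraph on the anchors. By \eqref{eq:procrustes}, $n^{-1}\sum_j|y_j-Ox_j|\le C\Delta^{-1/8}$ for some $O$. A probe at $x$ has mean vector $p_x=(\rho\ip x{x_j})_j$. Consequently $\mu(p_x)=Lx$ for a matrix $L$ with $\|L-O\|\le C\Delta^{-1/8}$, and
\[
\|\Sigma(p_x,p_{x'})-\Gamma(Lx)\|\le C\big(|x-x'|+\Delta^{-1/8}\big).
\]
In particular, every $p_x$ is regular.

By Bernstein's inequality, w.h.p.\ (H1) holds and all the $Z_i$ and $\Sigma(A_i,A_{i'})$ are within $\Delta^{-1/2}\log n$ of their means given the positions. Then $|Z_i-Z_{i'}|\le\delta^2$ implies $|x_i-x_{i'}|\le C\delta^2$, and (H2) follows. Averaging \eqref{eq:bias} over $x\sim f$ and using \eqref{eq:BV} and \eqref{eq:mcd} gives (H3).

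\emph{Step 5: blockmodels.} Fix $(z,B)$ and condition on the subgraph on the anchors. The $A_i$ are independent, and probes in one block have the same mean vector $p$. Two probes with a common irregular $p$ violate (H1) or (H2) with probability at least $1/2$. Indeed, if $\sum_jp_j>3\Delta$, they violate (H1) w.h.p. Otherwise, w.h.p.\ $Z_i$ and $Z_{i'}$ are within $\Delta^{-1/2}\log n$ of $\mu(p)$, and $\Sigma(A_i,A_{i'})$ is equally close to $\Sigma(p,p)$, which violates (H2).

If more than $n^{1-2\zeta}$ probes are irregular, they contain at least $(n^{1-2\zeta}-n^\theta)/2$ disjoint pairs sharing a block. These pairs behave independently, so $\cH$ has probability at most $\exp(-n^\theta)$.

Otherwise the irregular probes contribute at most $C\Lambda n^{-2\zeta}=o(n^{-\zeta})$ to $\|\Ex\bar k-\nu*h_T\|_{L^1(\Omega)}$. By \eqref{eq:bias} and \eqref{eq:mcd}, outside probability $\exp(-n^\theta)$ condition (H3) implies $\|\nu*h_T-f_O\|_{L^1(\Omega)}\le4n^{-\zeta}$. Both functions are probability densities and $f_O$ vanishes outside $\Omega$, so their distance on $\mathbb R^d$ is at most twice this.
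\end{proof}

\begin{lemma}\label{lem:fine}
In the setting of Lemma \ref{lem:deconv}, suppose that $\theta>\gamma d/2$.
\begin{enumerate}
\item[(a)] There is $c_0>0$ such that $\Pr(\cH\mid z,B)\le\exp(-n^\theta)$ whenever $z$ has at most $n^\theta$ occupied blocks and $N(z)<c_0T^d$.
\item[(b)] If $K\le T^d\log n$, then $E_K^{\lr}(\cH)\le\exp(-cT^d\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r_0$ such that $h$ has mass at least $3/4$ in the ball of radius $r_0/2$. Suppose that a probability measure $\nu$ satisfies
\begin{equation}\label{eq:flat}
\|\nu*h_T-f_O\|_1\le8n^{-\zeta},
\end{equation}
and that $k$ balls of radius $r_0/T$ carry $\nu$-mass at least $1/3$. The doubled balls carry mass at least $1/4$ under $\nu*h_T$, and hence at least $1/5$ under $f_O$. Since $f$ is bounded, $k\ge c_0T^d$.

(a) The $N(z)$ largest blocks contain at least a third of the probes, and each block gives a single atom of $\nu$. So \eqref{eq:flat} fails for every $O$, and Lemma \ref{lem:deconv} applies.

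(b) In the low-rank model, $\nu=m^{-1}\sum_am_a\delta_{Lv_a}$. Here $m_a$ counts the probes in block $a$, and $L=n^{-1}\sum_{j>m}w_jv_{z_j}^\top$ is a bounded matrix. By Lemma \ref{lem:deconv}, it suffices to bound the prior probability that \eqref{eq:flat} holds for some bounded $L$ and some $O$. After replacing $8$ by $9$, we may restrict $(L,O)$ to a net of size $n^C$. Fix $L$, $O$ and the $v_a$, which are independent of the counts. Call a count vector with sum $m$ \emph{admissible} if it satisfies the relaxed inequality.

If an admissible vector exists, the first paragraph shows that the points $Lv_a$ cannot be covered by fewer than $c_0T^d$ balls of radius $r_0/T$. So there is a set $I$ of $\lceil c_0T^d\rceil$ indices, not depending on the counts, whose points are $(r_0/T)$-separated. Each function $h_T(\cdot-Lv_a)$, $a\in I$, has three quarters of its mass in its own ball of radius $r_0/(2T)$, and these balls are disjoint. Thus, for all real $t_a$,
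\[
\Big\|\sum_{a\in I}t_ah_T(\cdot-Lv_a)\Big\|_1\ge\frac12\sum_{a\in I}|t_a|.
\]
Two admissible vectors that agree outside $I$ therefore differ by at most $Cn^{1-\zeta}$ in $\ell^1$. At least half of their coordinates in $I$ differ by at most $Cn^{1-\zeta}/T^d$.

By \eqref{eq:DM} with $m$ in place of $n$, the counts are i.i.d.\ negative binomial variables with shape $\alpha$ and mean $m/K$, conditioned to sum to $m$. By Stirling's formula, the conditioning event has probability at least $n^{-C}$. Without conditioning, each count takes the value $j$ with probability at most $C(K/m)^\alpha(j+1)^{\alpha-1}e^{-cjK/m}$. It therefore falls in a given interval of length $Cn^{1-\zeta}/T^d$ with probability at most
\[
C\big(n^{-\zeta}\log n+K/m\big)^{\min(\alpha,1)}\le n^{-c}.
\]
Under the unconditioned law, fix the counts outside $I$ and one admissible completion, if there is one. A union bound over subsets of $I$ shows that admissibility has probability at most $2^{|I|}n^{-c|I|/2}$. The net and the conditioning multiply this by $n^C$, which leaves $\exp(-cT^d\log n)$.
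\end{proof}

\end{document}
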